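# Deadbeat Density Tracking through a Bounded Scalar Gain on Every Bounded Lipschitz Domain of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field feedback law of Zheng and Lin makes the density tracking error of a robotic swarm solve a diffusion equation. Its coefficient is a scalar gain, which the designer may vary in space and time between two positive bounds, and the error decays exponentially as long as the density stays positive. We study how far this rate can be improved. On every bounded connected Lipschitz domain of dimension at least two, we construct one gain that brings every initial error exactly to zero at the same finite time. The ratio of the gain bounds must exceed a constant depending on the domain, and the gain is smooth only outside a closed countable set of times. When the density is also bounded, the resulting input-to-state estimate has finite memory. In dimension one, or when the ratio of the bounds is small, we prove that a constant gain is already optimal in the worst case.

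## I. Introduction

This paper concerns the fastest convergence that mean-field feedback with a bounded gain can achieve. The motivation is the field estimation scheme of Zheng and Lin [1], where a swarm receives a new reference density in each planning period and has only that period to follow it.

Their controller builds on [2], [3] and reduces the tracking error to $\partial_t\Phi=\nabla\cdot(\alpha\nabla\Phi)$. Theorem 1 of [1] gives exponential stability for any scalar gain $\alpha(x,t)$ with positive lower and upper bounds. Finite-time steering of densities is possible with other velocity fields [4]. With a bounded gain, however, the error equation is linear and uniformly parabolic. If the gain is continuously differentiable in time, no nonzero solution ever reaches zero [5].

Rough coefficients behave differently. Following Pliś [6], Miller [7] and Mandache [8] constructed parabolic equations with a solution that vanishes in finite time; see [9] for a recent account. These examples concern one particular solution, use matrix coefficients, and rely on the Fourier basis of a torus. Rowan [10] obtained superexponential decay of particular solutions of advection-diffusion equations on tori. A feedback design must handle all solutions at once, with a scalar coefficient, in a workspace that has walls and obstacles.

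We meet these three requirements on every bounded connected Lipschitz domain of dimension at least two, provided the ratio of the gain bounds is large enough (Theorem 1). We also show that neither the restriction on the dimension nor the dependence of the ratio on the domain can be removed (Theorem 2).

The main difficulty is that diffusion operators on a general domain have no common eigenbasis. We fold the domain onto a cube, which provides common eigenfunctions for a fixed fraction of the spectrum. Small perturbations near one corner then steer part of an arbitrary subspace onto these eigenfunctions, where it can be extinguished.

Several tools are borrowed. Seeding a mode and waiting for it to dominate is the mechanism of [6]–[10], and [10] combines it with a perturbative correction. Alternating control with dissipation, and using harmonic lifts, come from [11], [12]. Linearizing along a specially chosen path is Coron's return method [13]. The folding goes back to Alexander [14], and the approximation of matrices by scalars to Marino and Spagnolo [15].

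Section II collects preliminaries and Section III states the problem. Section IV contains the construction and the lower bounds. Section V discusses what remains open.

## II. Preliminaries

### A. Notation

Let $\Omega\subset\mathbb R^m$ be a bounded connected open set that is locally the subgraph of a Lipschitz function. Let $H$ be the space of mean-zero functions in $L^2(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm and for operator norms. Unless stated otherwise, constants $C$ depend only on $\Omega$ and may change from line to line.

A *coefficient* is a measurable symmetric matrix field $A(x,t)$ with eigenvalues in some $[a,b]\subset(0,\infty)$. A *gain* is a scalar coefficient. We use weak solutions $u\in C_tL^2\cap L^2_tH^1$ of

$$\partial_tu=\nabla\cdot(A\nabla u+J)\ \text{ in }\Omega,\qquad \boldsymbol n\cdot(A\nabla u+J)=0\ \text{ on }\partial\Omega. \tag{1}$$

They satisfy

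$$\tfrac12\tfrac{d}{dt}\|u\|^2\le-a\|\nabla u\|^2+\|J\|\,\|\nabla u\|. \tag{2}$$

For $J=0$, let $S_A(t,s)$ be the propagator on $H$, and let $S_A$ be the propagator over the whole interval $[0,\tau]$ on which $A$ is given. We use three standard consequences of (2).

- **(E1)** $S_A$ is a contraction. It is compact, by the Aubin–Lions lemma.
- **(E2)** If $A_j\to A$ almost everywhere with common bounds, then $S_{A_j}\to S_A$ strongly.
- **(E3)** If $\|B\|_\infty\le a/2$, then $\|S_{A+B}-S_A-S_A'B\|\le C(a)\|B\|_\infty^2$, where
$$\langle (S'_AB)\varphi,\psi\rangle=-\int_0^\tau\!\!\int_\Omega B\,\nabla S_A(t,0)\varphi\cdot\nabla S_A(\tau,t)^*\psi .$$

### B. Approximation by scalar gains

We recall periodic homogenization [16]. Let $g$ be a periodic scalar with positive bounds and effective matrix $A$. If $u_j\rightharpoonup u$ in $H^1(O)$ and $\nabla\cdot(g(jx)\nabla u_j)$ is bounded in $L^2(O)$, then $g(jx)\nabla u_j\rightharpoonup A\nabla u$ in $L^2(O)$.

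**Lemma 1** (cf. [15]). *If $A$ has eigenvalues in $[a,b]$, then $S_A$ is a strong limit of propagators of smooth gains of the same duration. These gains have positive bounds depending only on $a,b,m$.*

*Proof.* By (E2), we may assume that $A$ is constant on the boxes of a space-time grid. On one box, use an eigenframe of $A$ and write its eigenvalues as $b(1-\theta_i^2)$. Put
$$g(y)=b\prod_i\bigl(1+\theta_i\operatorname{sign}\sin y_i\bigr).$$
The $i$-th cell problem is solved by a function of $y_i$ alone, and the effective matrix is $A$.

On each time slab, use $g(jx)$ in each box. Homogenization and Rellich's theorem give strong convergence of the Neumann resolvents, and hence of the semigroups. Finally, mollify and apply (E2). ∎

## III. Problem Formulation

As in [1], the robots follow $dX_i=v\,dt+\sqrt{2\sigma}\,dB_t$. Their density $p$ and the reference density $p_{\rm r}$ satisfy

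$$\partial_tp=-\nabla\cdot(vp)+\Delta(\sigma p),\qquad \partial_tp_{\rm r}=-\nabla\cdot(v_{\rm r}p_{\rm r}),$$

with zero flux through $\partial\Omega$. Given a positive estimate $\hat p=p(1+\epsilon)$, the control law of [1] is

$$v=-\frac{\alpha\nabla(\hat p-p_{\rm r})-\nabla(\sigma\hat p)-v_{\rm r}p_{\rm r}}{\hat p}. \tag{3}$$

While $p>0$, the error $\Phi=p-p_{\rm r}\in H$ solves (1) with $A=\alpha$ and

$$J=\frac{(\alpha-\sigma)p\nabla\epsilon+(\alpha\nabla p_{\rm r}+v_{\rm r}p_{\rm r})\epsilon}{1+\epsilon}. \tag{4}$$

Closed-loop solutions are understood in this weak sense. Positivity of $p$ is a hypothesis, as it is in [1, Theorem 1]. For $\epsilon=0$, it follows from the maximum principle whenever $\inf p_{\rm r}+\inf\Phi(0)>0$.

**Problem 1.** Given $0<a<b$, find a time $T$ and a gain with values in $[a,b]$ such that $S_\alpha(T,0)=0$.

We call such a gain *deadbeat*. It is independent of the initial density, the reference and the noise level.

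## IV. Main Results

In Sections IV-A to IV-D we assume $m\ge2$.

### A. Folding the workspace onto a cube

Let $Q=[0,\pi]^m$.

**Lemma 2.** *The set $\overline\Omega$ is a finite union of cells with disjoint interiors. Each cell is the image of $Q$ under a bi-Lipschitz map whose Jacobian has constant modulus. Moreover:*

1. *Each face of a cell either lies in $\partial\Omega$ or is glued to exactly one other cell, meaning that the two maps agree on that face of $Q$.*
2. *A function is in $H^1(\Omega)$ exactly when its pullbacks are in $H^1(Q)$ and have equal traces on glued faces.*
3. *The gluing graph is connected, and in one cell all faces through $0\in Q$ lie in $\partial\Omega$.*

*Proof.* We first reduce to a polyhedron. Let $f$ be the signed distance to $\partial\Omega$, negative inside. Patching the vertical directions of the boundary charts gives a smooth field $X$ with $X\cdot\nabla f\ge c>0$ almost everywhere near $\partial\Omega$. Take a fine mollification $f_1$ of $f$, and a fine piecewise affine interpolant $f_2$ of $f_1$. Both satisfy $X\cdot\nabla f_i\ge c/2$ in a fixed neighborhood of $\partial\Omega$. Then $\Omega_1=\{f_1<0\}$ is smooth and $\Omega_2=\{f_2<0\}$ is polyhedral.

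The flow of $X$ gives collar coordinates $(y,s)$ around $\partial\Omega_1$. In them, each of $\partial\Omega$ and $\partial\Omega_2$ is a Lipschitz graph $s=h(y)$ with $\sup|h|$ small. For a cutoff $\chi$ with $\chi(0)=1$, the map
$$(y,s)\mapsto(y,s+\chi(s)h(y))$$
is bi-Lipschitz from $\Omega_1$ onto the corresponding domain. Its Jacobian contains no derivative of $h$, so it is positive and Lipschitz.

By Dacorogna and Moser [17], every positive Hölder function of mean one on a smooth bounded connected domain is the Jacobian of a $C^1$ diffeomorphism of its closure. Precomposing with inverses of such diffeomorphisms makes both Jacobians constant. It therefore suffices to treat $\Omega_2$.

Triangulate $\overline\Omega_2$ and subdivide barycentrically. Label each new vertex by the dimension of the face of which it is the barycenter. Parametrize each simplex affinely by $\{x\ge0,\ \sum x_i\le1\}$ according to the labels, with label $m$ at the origin. These parametrizations agree on shared facets.

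Next, take a simplex with a facet on the boundary. Its opposite vertex $o$ has label $m$. Let $o'$ be the barycenter of the facet and $o''$ the midpoint of $oo'$. Cut the simplex into $m$ simplices around $oo'$. Consider the two maps that are affine on these pieces, fix the vertices of the facet, and send $(o,o')$ to $(o,o'')$ and to $(o',o'')$, respectively.

Both maps have Jacobian of modulus $1/2$, they agree on the facet, and their images tile the simplex. The first fixes the facets through $o$, and the second sends them into the boundary. Replace the simplex by these two cells.

Finally, map the standard simplex onto $Q$ as follows. On each region where the order of the coordinates is fixed, use the linear map that sends $|I|^{-1}\sum_{i\in I}\mathbf e_i$ to $\pi\sum_{i\in I}\mathbf e_i$ at its nonzero vertices. By symmetry the Jacobian is constant. The facet $x_i=0$ goes to the face $x_i=0$, and the last facet goes to the union of the faces $x_i=\pi$.

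Properties 1 and 2 follow. The gluing graph is connected because removing a skeleton of codimension two does not disconnect $\Omega_2$. ∎

We call the pullbacks $u_c$ of a function $u$ its *sheets*. There are constants $w_c>0$ with $\int_\Omega uu'=\sum_cw_c\int_Qu_cu'_c$. The origin of the special cell is the *free corner*.

A *sheet coefficient* is a family of symmetric matrix fields $A_c(x,t)$ on $Q$ with eigenvalues in $[1/2,9]$. The form
$$\sum_cw_c\int_QA_c\nabla u_c\cdot\nabla u'_c$$
defines a coefficient on $\Omega$ with bounds depending only on $\Omega$. Lemma 1 approximates all such propagators by gains with values in one interval $[a_*,b_*]$, which we take to contain $1$.

Let $L$ be the positive operator on $H$ given by $A_c=I$. Let $V_M$ be the span of its eigenfunctions with eigenvalue at most $M^2$, and let $P_M$ be the orthogonal projection onto $V_M$. Neumann bracketing gives $d_M:=\dim V_M\le CM^m$.

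For $k\in\mathbb N_0^m\setminus\{0\}$, let $e_k$ be the normalized function whose sheets all equal the same multiple of $\prod_i\cos k_ix_i$. The $e_k$ are orthonormal but do not span $H$. For every constant sheet coefficient $\operatorname{diag}(a_1,\dots,a_m)$, the function $e_k$ is an eigenfunction with eigenvalue $\sum_i a_ik_i^2$.

### B. Observation from the free corner

On the special sheet, functions in $V_M$ extend evenly to analytic functions on $(-\pi,\pi)^m$. Derivatives at $0$ refer to this extension.

**Lemma 3.** *For $M\ge2$ and $u\in V_M$,*
$$\|u\|\le M^{CM}\max_{2m<|\gamma|\le CM}|\partial^\gamma u(0)|.$$

*Proof.* Call a function $U$ on the sheets of $Q\times(-2,2)$ *harmonic* if it is a locally $H^1$ weak solution of Laplace's equation, with the weights and gluing conditions above. Fix a small ball $B_0$ around the free corner at height zero. We claim that, for some $\theta>0$,

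$$\|U\|_{L^2(Q\times(-1,1))}\le C\|U\|_{L^2(B_0)}^\theta\,\|U\|_{L^2(Q\times(-2,2))}^{1-\theta}. \tag{5}$$

The norm on $B_0$ uses only the special sheet, and the other two use all sheets.

Normalize the last norm to one and put $\eta=\|U\|_{L^2(B_0)}$. Call a point *good* if, on a neighborhood of it, all sheets have norm at most $C\eta^\theta$, with the neighborhood and constants independent of $U$. By compactness, it suffices to show that every point is good. We use induction on the number $j$ of faces of $Q$ containing the point.

*The case $j\le1$.* Within one sheet, the classical three-ball inequality propagates bounds of this form. At an unglued face, reflect evenly. At a glued face, $w_1U_1+w_2U_2$ extends evenly and $U_1-U_2$ extends oddly. Hence $U_1$ extends harmonically across the face, and $U_2$ is a linear combination of this extension and its mirror image. Since the gluing graph is connected, all points with $j\le1$ are good.

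*The case $j\ge2$.* In a small ball $B_r$ around the point, use coordinates $(x,z)\in[0,\infty)^j\times\mathbb R^{m+1-j}$. The gluing conditions are invariant under dilations and under translations in $z$.

Expansion in eigenfunctions on the unit sphere gives $U=\sum_\nu U_\nu$. Here $U_\nu$ is harmonic and homogeneous of real degree $\nu\ge0$, and the terms are orthogonal on spheres. The terms with $\nu>n$ therefore have total norm at most $(3r'/r)^n$ on $B_{3r'}$.

Difference quotients show that $z$-derivatives of $U_\nu$ are again harmonic. They must vanish once their degree is negative. So $U_\nu$ is a polynomial in $z$ of degree at most $\nu$.

Now put $\varrho=|x|$ and expand in eigenfunctions of the angular variable $x/\varrho$, with eigenvalues written as $\mu(\mu+j-2)$, $\mu\ge0$. Each component of $U_\nu$ has the form $\sum_{|\gamma|\le\nu}c_\gamma\varrho^{\nu-|\gamma|}z^\gamma$ and is annihilated by

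$$\partial_\varrho^2+\frac{j-1}{\varrho}\partial_\varrho-\frac{\mu(\mu+j-2)}{\varrho^2}+\Delta_z .$$

Its lowest power of $\varrho$ must therefore be $\mu$. Thus each component of $\sum_{\nu\le n}U_\nu$ is $\varrho^\mu$ times a polynomial of degree at most $n$.

The $L^2$ norm of such a polynomial on $\{\varrho\le r',\,|z|\le r'\}$ is at most $C_*^n$ times its norm on $\{r'\le\varrho\le2r',\,|z|\le r'\}$, with $C_*$ absolute. The same holds with the increasing weight $\varrho^{2\mu+j-1}$. The second region is compact and consists of points on fewer than $j$ faces.

Choose $r'$ with $3C_*r'/r\le1/2$. By induction, the norm of $U$ on the first region is at most $C(C_*^n\eta^\theta+2^{-n})$. Taking $n$ to be a small multiple of $\log(1/\eta)$ shows that the point is good. This proves (5).

Let $u\in V_M$ have norm one. Apply (5) to $U=\cosh(y\sqrt L)u-u(0)$. Its norm is at least $1$ on $Q\times(-1,1)$ and at most $Ce^{2M}$ on $Q\times(-2,2)$. Hence $\|U\|_{L^2(B_0)}\ge e^{-CM}$.

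On $B_0$, the Taylor remainder of order $n$ is at most $Ce^{2M}2^{-n}$. So some derivative of $U$ at $0$, of order between $1$ and $CM$, has modulus at least $e^{-CM}$. Since $U$ is even in $y$ and $\partial_y^2U=-\Delta_xU$, the same holds for $u$. Applying this conclusion to $L^mu$, and using $\|u\|\le C\|L^mu\|$, gives the restriction $|\gamma|>2m$. ∎

### C. Simultaneous control of all low modes

**Lemma 4.** *There is $C_0\ge1$ such that the following holds for every integer $M\ge2$, with $\delta_M=M^{-C_0M}$. There is a diagonal sheet coefficient $A^0(t)$, the same at all points of all sheets, of duration $\tau\le M^{-2}$, with this property. For all linear maps $\mathcal U:V_M\to H$ and $\Xi:V_M\to V_M$ satisfying*
$$\|\mathcal U-I\|\le\delta_M,\qquad\|\Xi\|\le\delta_M,$$
*there is a sheet coefficient $A$ on $[0,\tau]$ with*

$$P_MS_A\,\mathcal U=P_MS_{A^0}|_{V_M}+\Xi. \tag{6}$$

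*Proof.* **Step 1: the path.** Let $q_0\in[M,CM]$ be an integer bounding the orders in Lemma 3. Put $q=4q_0$, $n=2q$ and $\rho=M^{-K}$. The constant $K$ is fixed in Step 4, and until then all constants are independent of it.

List the points of $\{0,\dots,n\}^{m-1}$, each $n+1$ times, as $\zeta_1,\zeta_2,\dots$. Let $z(t)$ be piecewise linear with $z(0)=0$ and $z(4nr\rho)=\rho\zeta_r$. Define
$$s(t)=(t,\dots,t)+(0,z(t)),\qquad A^0=\operatorname{diag}s'(t).$$
Then $|s_i'-1|\le1/4$ and $\tau=4n(n+1)^m\rho\le\rho M^C$.

Let $(\varphi_k)$ be an orthonormal basis of $V_M$. For a matrix $Y$ of Frobenius norm one, define on the special sheet

$$Z(x,y,t)=\sum_{k,l}Y_{lk}\,[S_{A^0}(t,0)\varphi_k](x)\,[S_{A^0}(\tau,t)^*\varphi_l](y).$$

It extends evenly in each of its $2m$ spatial variables and solves

$$\partial_tZ=\sum_is_i'(t)\,\Box_iZ,\qquad\Box_i=\partial_{x_i}^2-\partial_{y_i}^2. \tag{7}$$

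All spatial derivatives of order at most $10n$ of both factors are bounded by $M^{CM}$ on $[-1,1]^m\times[0,\tau]$. For the data $\varphi_k$, this follows on $[-2,2]^m$ from interior estimates for the harmonic lift. Since $A^0$ is independent of $x$, derivatives solve the same equation. Iterating the local energy inequality on $O(M)$ nested cubes, with a factor $CM$ each time, gives the bound for all $t$.

Put
$$W_{ij}=(\partial_{x_i}\partial_{y_j}+\partial_{x_j}\partial_{y_i})Z,\qquad G_{ij}(x,t)=W_{ij}(x,x,t).$$
Our aim is the observability bound

$$\|G\|_{L^2([0,1]^m\times[0,\tau])}\ge M^{-CM}. \tag{8}$$

**Step 2: a large derivative of $Z$.** Apply Lemma 3 in each variable to $Z^\flat=\sum Y_{lk}\varphi_k(x)\varphi_l(y)$. This gives
$$|\partial_x^\gamma\partial_y^{\gamma'}Z^\flat(0,0)|\ge M^{-CM}\quad\text{for some }2m<|\gamma|,|\gamma'|\le q_0.$$

Repeated integration of the adjoint equation, whose operators commute, gives

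$$Z^\flat=\sum_{|\nu|\le q_0}\frac{(-s(\tau))^\nu}{\nu!}\,\partial_y^{2\nu}Z|_{t=0}+O(\rho^{q_0}M^{CM}).$$

The same expansion holds after applying $\partial_x^\gamma\partial_y^{\gamma'}$. For large $K$ the remainder is negligible. Hence some derivative of $Z$ at $(0,0,0)$, of total order at most $q$, has modulus at least $M^{-CM}$. Its order in $x$ exceeds $2m$ and its order in $y$ is positive, so it contains $\partial_{x_i}^3\partial_{y_j}$ for some $i,j$.

**Step 3: passing to the diagonal.** Let $D_i=\partial_{x_i}+\partial_{y_i}$ and $D_i'=\partial_{x_i}-\partial_{y_i}$, so that $\Box_i=D_iD_i'$. Reflecting $y_i$ exchanges $D_i$ and $D_i'$. Also, every partial derivative is an average of terms $\pm D^\beta D'^{\beta'}$. Therefore, if $f$ is even or odd in each $y_i$,

$$\max_{|\gamma|+|\gamma'|=r}|\partial_x^\gamma\partial_y^{\gamma'}f(0)|\le\max_{|\beta|+2|\nu|=r}|D^\beta\Box^\nu f(0)|. \tag{9}$$

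Let $\eta$ be the maximum of $|D^\beta\Box^\nu W_{ij}(0,0,0)|$ over all $i,j$ and $|\beta|+2|\nu|\le q$. By (9), all derivatives of $W_{ii}$ of order at most $q$ are bounded by $\eta$ at this point. Moreover,

$$2\partial_{x_i}^3\partial_{y_j}Z=(D_i^2+\Box_i)W_{ij}-(\partial_{x_i}\partial_{x_j}+\partial_{x_i}\partial_{y_j}+\partial_{x_j}\partial_{y_i})W_{ii}.$$

Applying (9) to $f=\partial_{x_i}^3\partial_{y_j}Z$ bounds its derivatives of order at most $q-4$ by $3\eta$. Step 2 now gives $\eta\ge M^{-CM}$.

**Step 4: interpolation.** Taylor expansion in $x$ and repeated integration of (7) give, for $x\in[0,n\rho]^m$,

$$G_{ij}(x,t)=\sum_{|\beta|+|\nu|\le n}\frac{x^\beta s(t)^\nu}{\beta!\,\nu!}D^\beta\Box^\nu W_{ij}(0,0,0)+O(\rho^{2q}M^{CM}).$$

Regard the sum as a polynomial in the independent variables $(x,t,z)/\rho$. The linear change from $s$ to $(t,z)$ costs a factor at most $C^n$. By Step 3, for some $i,j$ this polynomial has a coefficient of modulus at least $\rho^qM^{-CM}$.

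Evaluate it at $x/\rho\in\{0,\dots,n\}^m$ and at the nodes of the path. Each grid value of $z/\rho$ occurs at $n+1$ distinct integer values of $t/\rho$. Lagrange interpolation, first in $t$ and then in the other variables, recovers the polynomial. All nodes are integers of size at most $M^C$, so the interpolation loses a factor at most $M^{CM}$. Thus

$$\sup|G|\ge\rho^qM^{-CM}-\rho^{2q}M^{CM}.$$

Since $q\ge M$, a large fixed $K$ makes the right side at least $M^{-CM}$, with a new $C$, and gives $\tau\le M^{-2}$. The Lipschitz constant of $G$ is at most $M^{CM}$, and (8) follows.

**Step 5: the nonlinear problem.** For symmetric $B$ supported in $[0,1]^m$ on the special sheet, put $\mathcal LB=P_M(S'_{A^0}B)|_{V_M}$. By (E3), $\mathcal L^*Y$ is a fixed nonzero multiple of $G$. By (8) and the upper bound on $G$, the right inverse $R=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$ satisfies $\|RY\|_\infty\le\Lambda\|Y\|$ with $\Lambda=M^{CM}$.

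For small $Y$, (E1) and (E3) give

$$P_MS_{A^0+RY}\,\mathcal U-P_MS_{A^0}|_{V_M}=Y+\mathcal N(Y),\qquad\|\mathcal N(Y)\|\le\delta_M+C\Lambda^2\|Y\|^2.$$

Take $C_0$ large. Then $\|RY\|_\infty\le1/4$ on the ball $\|Y\|\le3\delta_M$, and the continuous map $Y\mapsto\Xi-\mathcal N(Y)$ preserves this ball. Brouwer's theorem gives (6). ∎

Dissipation at rate $M^2$ compensates for the factor $\delta_M^{-1}$ in time $O(M^{-1}\log M)$. These times are summable over dyadic $M$.

### D. Deadbeat tracking control

Fix a dyadic $N\ge4$. For dyadic $\ell\ge N/4$ and $j\in\{1,2\}$, define

$$\Gamma(\ell,j)=\ell\mathbf e_j+\{0,\dots,\lfloor N/(8m)\rfloor\}^m.$$

A family $(u_k)_{k\in\Gamma(\ell,j)}$ is *aligned* if $\|u_k-e_k\|\le\delta_{8\ell}/d_{8\ell}$ for all $k$. Such a family is linearly independent. A subspace $E\subset H$ is *$M$-low* if $\|(I-P_M)u\|\le\|P_Mu\|$ for all $u\in E$. A *menu* is a finite set of smooth gains with values in $[a_*,b_*]$ and a common duration.

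**Lemma 5.**

1. *For dyadic $M\ge4N$, there is a menu of duration at most $CM^{-1}\log M$ with the following property. Each $M$-low subspace of dimension $d_N$ is mapped by some member to an $(M/2)$-low subspace of the same dimension. If $M=4N$, the image also contains an aligned family for $\Gamma(N/4,1)$.*
2. *For each $\ell$ and $j$, there is a menu of duration at most $C\ell^{-1}\log(8\ell)$ with the following property. Each aligned family for $\Gamma(\ell,j)$ is mapped by some member, up to scalar factors, to an aligned family for $\Gamma(2\ell,3-j)$.*

*Proof.* We first obtain both conclusions, with strict inequalities, using sheet coefficients that depend on the input.

*Part 1.* Put $\delta=\delta_{2M}$ and $t=CM^{-1}\log M$, with $C$ large. On $E_1=e^{-tL}E$ we have
$$\|(I-P_{2M})u\|\le e^{-3M^2t}\|P_{2M}u\|.$$
Hence $E_1=\mathcal UE_0$, where $E_0=P_{2M}E_1$ and $\mathcal U:V_{2M}\to H$ satisfies $\|\mathcal U-I\|\le\delta$.

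Apply Lemma 4 at scale $2M$. Choose $\Xi$ to add $\delta$ to every singular value of $P_NS_{A^0}:E_0\to V_N$. Then $P_N$ maps $E_2=S_AE_1$ bijectively onto $V_N$, and $\|u\|\le2\delta^{-1}\|P_Nu\|$ on $E_2$.

Apply $e^{-tL}$ once more. On the image,
$$\|(I-P_{M/2})u\|\le2\delta^{-1}e^{-3M^2t/16}\|P_Nu\|,$$
so the image is $(M/2)$-low.

If $M=4N$ and $k\in\Gamma(N/4,1)$, then $|k|\le N/2$. Take $u\in E_2$ with $P_Nu=e_k$. Then
$$\|e^{|k|^2t}e^{-tL}u-e_k\|\le2\delta^{-1}e^{-3N^2t/4},$$
which gives alignment for large $C$.

*Part 2.* Put $\delta=\delta_{8\ell}$ and $k'=k-\ell\mathbf e_j+2\ell\mathbf e_{3-j}$. Apply Lemma 4 at scale $8\ell$ with $\mathcal Ue_k=u_k$ and $\Xi e_k=\delta e_{k'}$. On the orthogonal complement of these $e_k$, take $\mathcal U=I$ and $\Xi=0$. This gives

$$S_Au_k=c_ke_k+\delta e_{k'}+r_k,\qquad 0<c_k\le1,\quad r_k\perp V_{8\ell},\quad\|r_k\|\le2.$$

Run $L$ for a time $t$. Then run, for a time $4t$, the diagonal sheet coefficient with $9$ in position $j$ and $1$ elsewhere.

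We have $k_j\ge\ell$, $|k'|\le5\ell/2$ and $k'_j\le\ell/4$. So $e_{k'}$ decays at rate less than $7\ell^2$ in both phases, and its final amplitude is at least $\delta e^{-35\ell^2t}$. The other two terms end with norms at most $e^{-36\ell^2t}$ and $2e^{-64\ell^2t}$. The relative error is at most $3\delta^{-1}e^{-\ell^2t}$, so $t=C\ell^{-1}\log(8\ell)$ suffices.

*Passing to menus.* In Part 1, represent $E$ by a basis whose projections onto $V_M$ are orthonormal. In both parts, the input tuples then form a weakly compact set, and the strict conclusions are open in the norm topology of the output tuples.

By Lemma 1, each input is served by a smooth scalar gain. Its propagator is compact, so it serves a relative weak neighborhood of that input. A finite subcover gives the menu. ∎

**Lemma 6.** *For every $\tau>0$, some gain with values in $[a_*,b_*]$ and duration at most $\tau$ has a propagator of finite rank.*

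*Proof.* A *round of scale $N$* is a sequence of time slots. It begins with the slots of Lemma 5(1), in the order $M=\dots,16N,8N,4N$. It continues with those of Lemma 5(2), in the order $\ell=N/4,N/2,\dots$, with $j=1,2,1,\dots$. In each slot we use either a member of its menu or the gain $1$. The round lasts at most $CN^{-1}\log N$.

We claim that a round can reduce the dimension of any finite-dimensional $E$ with $\dim E\ge d_N$ by at least $(N/8m)^m$. Choose a subspace of dimension $d_N$. Since $P_M\to I$ strongly and solutions are continuous in time, its image under the gain $1$ is $M$-low at the start of slot $M$, once $M$ is large.

From such a slot on, apply Lemma 5. Part 1 produces at least $(N/8m)^m$ independent aligned vectors. Under Part 2, each becomes a bounded multiple of $e_k+o(1)$ with $|k|\to\infty$, and so tends weakly to zero. By continuity in $L^2$, each is zero at the end of the round. This proves the claim.

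Since $d_{2N}\le CN^m$, a fixed number of rounds of scale $N$ reduces any dimension at most $d_{2N}$ to a dimension at most $d_N$. Arrange these groups of rounds in the order $N=\dots,4N_0,2N_0,N_0$. Their total duration is at most $CN_0^{-1}\log N_0$, which is at most $\tau$ for large dyadic $N_0$.

For each $N\ge N_0$, use the gain $1$ until scale $N$ begins, and then reduce the image of $V_{2N}$. This gives a gain $\alpha_N$ with
$$\dim S_{\alpha_N}V_{2N}\le d_{N_0}.$$

There are countably many slots and finitely many choices in each. Hence a subsequence of $\alpha_N$ is eventually constant in every slot. Its limit $\alpha$ is a scalar gain, and the propagators converge strongly by (E2). Rank is lower semicontinuous and $\bigcup_NV_N$ is dense, so $\operatorname{rank}S_\alpha\le d_{N_0}$. ∎

The remaining finitely many directions are removed by a sign change of a determinant.

**Theorem 1 (Deadbeat tracking).** *Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded connected Lipschitz domain. There are constants $\kappa_\Omega$ and $C_\Omega$ such that, whenever $b/a\ge\kappa_\Omega$, some scalar gain with values in $[a,b]$ satisfies*
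$$S_\alpha(T,0)=0,\qquad T=C_\Omega/b.$$
*The gain is smooth outside a closed countable set of times. Under (3) with $\hat p=p$, every closed-loop solution with $p>0$ satisfies $p(T)=p_{\rm r}(T)$.*

*Proof.* Replacing $\alpha(x,t)$ by $c\,\alpha(x,ct)$ only rescales time. It therefore suffices to find one deadbeat gain. By Lemma 6, it is enough to show that a propagator $W$ of finite rank $r\ge1$ can be replaced by one of smaller rank.

Compose $W$ on both sides with the Neumann heat semigroup, which preserves its rank. Then
$$W=\sum_{i=1}^r\langle\cdot,g_i\rangle f_i,$$
where $(f_i)$ and $(g_i)$ are independent families of real analytic functions in $H$. For a propagator $S$, put $\mathcal D(S)=\det(\langle Sf_i,g_j\rangle)$. If $\mathcal D(S)=0$, then $WSW$ has rank less than $r$.

By analyticity, there are distinct points $x_1,\dots,x_r\in\Omega$ at which both $\det(f_i(x_j))$ and $\det(g_i(x_j))$ are nonzero. Take small disjoint closed balls $O_j\subset\Omega$ around them. Let $\Pi$ average a function over each ball and over their complement. It has rank $r$ on $H$ and is injective on both spans, so $\mathcal D(\Pi)\ne0$.

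The projection $\Pi$ is a strong limit of propagators of smooth gains. To see this, use the gain $\varepsilon$ on thin shells around the balls and $1$ elsewhere. Decreasing closed forms with a closable limit converge to its closure in the strong resolvent sense [18]. So, as $\varepsilon\downarrow0$, the semigroup converges to the identity on the shells and to the Neumann semigroups on the other pieces. The outer piece is connected because $m\ge2$. Let the duration tend to infinity, shrink the shells, and mollify.

Define $\Pi'$ and $\Pi''$ by replacing $O_1$ with two further balls, all balls being disjoint. Let $D=\Omega\setminus(O_2\cup\dots\cup O_r)$, and let $\Pi_0$ average over $O_2,\dots,O_r$ and $D$. Then
$$\Pi=\Pi_0+\langle\cdot,h\rangle h,$$
where $h$ is the normalization of $1_{O_1}-(|O_1|/|D|)1_D$. The same holds for $\Pi',\Pi''$ with functions $h',h''$. The three pairwise inner products are negative. Hence

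$$\mathcal D(\Pi\Pi'\Pi''\Pi)=\langle h,h'\rangle\langle h',h''\rangle\langle h'',h\rangle\,\mathcal D(\Pi)$$

has the opposite sign to $\mathcal D(\Pi)$.

We thus have two smooth gains on which $\mathcal D$ has opposite signs. Rescale them to a common duration and interpolate linearly. By (E2), some intermediate gain has $\mathcal D=0$. After finitely many repetitions the rank is zero. Only finitely many gains have been concatenated, so the result has positive lower and upper bounds. ∎

### E. Robustness and limits of the design

Repeating the gain periodically removes the transient term from the input-to-state estimate of [1].

**Corollary 1 (Finite memory).** *Extend the gain of Theorem 1 with period $T$. Every closed-loop solution under (3) with $0<p\le\beta$ satisfies, for $t\ge T$,*

$$\|\Phi(t)\|\le\sqrt{\frac Ta}\ \operatorname*{ess\,sup}_{[\max(t-2T,0),\,t]}\left(\beta\|\alpha-\sigma\|_\infty\Big\|\frac{\nabla\epsilon}{1+\epsilon}\Big\|+\|\alpha\nabla p_{\rm r}+v_{\rm r}p_{\rm r}\|_\infty\Big\|\frac{\epsilon}{1+\epsilon}\Big\|\right).$$

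*Proof.* Let $jT\le t<(j+1)T$. Since $S_\alpha(t,(j-1)T)=0$, the error $\Phi(t)$ equals the solution of (1) with forcing (4) and zero data at time $(j-1)T$. For that solution, (2) gives $\frac{d}{dt}\|u\|^2\le\|J\|^2/(2a)$. Integrate over an interval of length at most $2T$. ∎

We now turn to lower bounds. Let $\lambda_1<\lambda_2$ be the two smallest distinct positive Neumann eigenvalues of $-\Delta$ on $\Omega$.

**Theorem 2 (Lower bounds).** *Let $\alpha$ be any gain with values in $[a,b]$.*

1. *If $m=1$, or if $b/a\le\lambda_2/\lambda_1$, then $\|S_\alpha(t,0)\|\ge e^{-b\lambda_1t}$ for all $t$. Equality holds for $\alpha\equiv b$.*
2. *If $S_\alpha(T,0)=0$, then $T\ge1/(2b\lambda_1)$.*
3. *For each $m\ge2$, the constant $\kappa_\Omega$ cannot be chosen independently of $\Omega$.*

*Proof.* We use a cone argument of the kind familiar from inertial manifolds [19]. Let $P$ project onto the $\lambda_1$-eigenspace, and start from a unit vector in it. Put $X=\|P\Phi\|^2$ and $Y=\|(I-P)\Phi\|^2$. The cross terms cancel, so

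$$(X-Y)'=-2\int_\Omega\alpha\left(|\nabla P\Phi|^2-|\nabla(I-P)\Phi|^2\right)\ge-2b\lambda_1X+2a\lambda_2Y.$$

If $a\lambda_2\ge b\lambda_1$, then $X-Y\ge e^{-2b\lambda_1t}$. In all cases $X\le1$, so $X-Y\ge1-2b\lambda_1t$. This proves Part 2 and the second case of Part 1.

For $m=1$, scale to $\Omega=(0,\pi)$. By (E2) we may assume that $\alpha$ is smooth. Start from $\cos x$. The derivative $w=\partial_x\Phi$ solves $\partial_tw=\partial_x^2(\alpha w)$ with zero boundary values, so $w\le0$. Therefore

$$\frac d{dt}\int\Phi\cos x=\int\alpha w\sin x\ge b\int w\sin x=-b\int\Phi\cos x,$$

which completes Part 1.

For Part 3, take the union of two unit balls whose overlap shrinks to a point. A point has zero capacity when $m\ge2$, so $\lambda_1\to0$. The symmetry plane cuts the domain into two convex pieces of diameter at most $2$. By [20], each has first positive Neumann eigenvalue at least $\pi^2/4$. Neumann bracketing gives $\lambda_2\ge\pi^2/4$. Hence $\lambda_2/\lambda_1\to\infty$, and Part 1 applies. ∎

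Thus, on a fixed domain with $m\ge2$ and $b/a\ge\kappa_\Omega$, the best settling time has order exactly $1/b$.

## V. Conclusion and Discussion

For the class of gains admitted in [1, Theorem 1], exponential tracking can be improved to exact tracking in a fixed time. This holds on every bounded connected Lipschitz domain of dimension at least two, when the ratio of the gain bounds is large enough and the density stays positive. On an interval, or with a small ratio, no schedule improves on a constant gain in the worst case.

The construction is an existence result for the mean-field model. Its gain oscillates on arbitrarily fine scales, and we do not claim that the velocity (3) is bounded or that a finite swarm can implement it. It remains to determine the least admissible ratio for a given workspace, and whether a deadbeat scalar gain can be Hölder continuous.

## References

[1] T. Zheng and H. Lin, "Field estimation using robotic swarms through Bayesian regression and mean-field feedback," arXiv:2106.00895, 2021.

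[2] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," arXiv:1710.00299, 2017.

[3] T. Zheng, Q. Han, and H. Lin, "Transporting robotic swarms via mean-field feedback control," arXiv:2006.11462, 2020.

[4] K. Elamvazhuthi, H. Kuiper, and S. Berman, "Controllability to equilibria of the 1-D Fokker-Planck equation with zero-flux boundary condition," arXiv:1703.07306, 2017.

[5] J.-L. Lions and B. Malgrange, "Sur l'unicité rétrograde dans les problèmes mixtes paraboliques," *Math. Scand.*, vol. 8, 1960.

[6] A. Pliś, "On non-uniqueness in Cauchy problem for an elliptic second order differential equation," *Bull. Acad. Polon. Sci.*, vol. 11, 1963.

[7] K. Miller, "Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients," *Arch. Rational Mech. Anal.*, vol. 54, 1974.

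[8] N. Mandache, "On a counterexample concerning unique continuation for elliptic equations in divergence form," *Math. Phys. Anal. Geom.*, vol. 1, 1998.

[9] S. Krymskii, A. Logunov, and F. Pagano, "Eigenfunctions with double exponential rate of localization," arXiv:2501.15354, 2025.

[10] K. Rowan, "Superexponential dissipation enhancement on $\mathbb T^d$," arXiv:2509.02081, 2025.

[11] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[12] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations*. Univ. Chicago Press, 1999.

[13] J.-M. Coron, *Control and Nonlinearity*. Amer. Math. Soc., 2007.

[14] J. W. Alexander, "Note on Riemann spaces," *Bull. Amer. Math. Soc.*, vol. 26, 1920.

[15] A. Marino and S. Spagnolo, "Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$," *Ann. Scuola Norm. Sup. Pisa*, vol. 23, 1969.

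[16] V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[17] B. Dacorogna and J. Moser, "On a partial differential equation involving the Jacobian determinant," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, 1990.

[18] B. Simon, "A canonical decomposition for quadratic forms with applications to monotone convergence theorems," *J. Funct. Anal.*, vol. 28, 1978.

[19] J. Mallet-Paret and G. R. Sell, "Inertial manifolds for reaction diffusion equations in higher space dimensions," *J. Amer. Math. Soc.*, vol. 1, 1988.

[20] L. E. Payne and H. F. Weinberger, "An optimal Poincaré inequality for convex domains," *Arch. Rational Mech. Anal.*, vol. 5, 1960.
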